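\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem*{conjecture}{Conjecture}

\title{A Short Proof of the Sampled Gaussian Mechanism Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Conjecture 6.3 of Räisä, Jälkö and Honkela (2024), first proved by Kalinin (2024). The conjecture supplies the condition under which they show that the effective noise $\sigma(q)/q$ of the Sampled Gaussian Mechanism falls as the sampling rate $q$ grows. Our proof writes the privacy parameter $\delta$ as the integral of a nonnegative function and applies Bernoulli's inequality twice. It needs no differentiation, inverse functions or case analysis, and it gives the optimal constant directly.
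\end{abstract}

\section{Introduction}

The Sampled Gaussian Mechanism is the basic step of differentially private stochastic gradient descent. It keeps each record independently with probability $q$, sums the contributions of the kept records, and adds Gaussian noise of standard deviation $\sigma(q)$, calibrated to a privacy level $(\epsilon,\delta)$. An unbiased estimate of the full sum then carries noise $\sigma_{\text{eff}}=\sigma(q)/q$. \citet[Theorem 6.2]{subsampling} reduced the claim that $\sigma_{\text{eff}}$ decreases in $q$ to an inequality, which they conjectured to hold whenever $\epsilon,q\ge4\delta$.

\citet{kalinin} gave the only earlier proof that we know of. It first shows, by differentiation, that $\delta$ is a decreasing function of $\sigma$. Inverting this function reduces the conjecture to a bound on the Gaussian tail over the whole half-line. That bound is proved by studying a derivative on two intervals and evaluating the tail numerically where they meet. Here we replace both the monotonicity lemma and the tail bound by one chain of inequalities. What remains is to check that a single number exceeds $1/4$, which we do by hand.

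The proof is self-contained, but some of its ingredients are known. Identity~\eqref{eq:integral} below is the Gaussian case of the formula for $\delta$ in terms of the privacy loss distribution \citep{sommer}. The optimal constant, and the parameters that determine it, were found by \citet{kalinin}. For $q=1$, the boundary case of the conjectured inequality already appears in the calibration procedure of \citet[Algorithm 1]{balle}.

\subsection{Sampled Gaussian Mechanism}

Fix $\epsilon>0$ and $q\in(0,1]$, and put $h:=e^\epsilon-1+q$. With $Z$ a standard normal variable, the noise level $\sigma=\sigma(q)>0$ is tied to $\delta$ by
\begin{equation}
\delta = q\Pr\left(Z\ge\sigma\log\frac hq-\frac1{2\sigma}\right)-h\Pr\left(Z\ge\sigma\log\frac hq+\frac1{2\sigma}\right).
\label{eq:delta}
\end{equation}
This equation is all that we use about the mechanism. In terms of
\begin{equation}
a:=\frac1{2\sqrt2\,\sigma},\qquad b:=\frac{\sigma}{\sqrt2}\log\frac hq,
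\end{equation}
the statement posed by \citet{subsampling} and proved by \citet{kalinin} reads as follows.

\begin{conjecture}
If $\epsilon\ge4\delta$ and $q\ge4\delta$, then $a-b<0$.
\end{conjecture}

\section{Proof of Conjecture}

Write $\phi$ and $\Phi$ for the density and the distribution function of $Z$. Set $z:=\sqrt{2\log2}$ and
\begin{equation}
\kappa:=\int_0^\infty\left(1-e^{-zx}\right)\phi(x)\,dx=\frac12-2\Phi(-z),
\label{eq:kappa}
\end{equation}
where the equality holds because $e^{-zx}\phi(x)=2\phi(x+z)$. We will use Bernoulli's inequality in the form
\begin{equation}
y^m\le1-m+my\qquad\text{for } y>0 \text{ and } 0\le m\le1.
\label{eq:bernoulli}
\end{equation}

\begin{lemma}[Lower bound on $\delta$]
\label{lem:main}
If $a\ge b$, then $\delta>\kappa\min(\epsilon,q)$.
\end{lemma}

\begin{proof}
Let $u:=\sigma\log\frac hq-\frac1{2\sigma}=\sqrt2\,(b-a)\le0$. Expanding the square in the exponent of $\phi$ gives $h\,\phi(x+1/\sigma)=q\,e^{-(x-u)/\sigma}\phi(x)$, so \eqref{eq:delta} becomes
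\begin{equation}
\delta=\int_u^\infty\bigl(q\,\phi(x)-h\,\phi(x+1/\sigma)\bigr)\,dx
=q\int_u^\infty\left(1-e^{-(x-u)/\sigma}\right)\phi(x)\,dx.
\label{eq:integral}
\end{equation}
Let $m:=\min(\epsilon/q,1)$. By \eqref{eq:bernoulli} with $y=2$, we have $h/q>1+\epsilon/q\ge1+m\ge2^m$. Together with $u\le0$, this gives
\begin{equation}
\frac1\sigma\ge\sqrt{2\log\frac hq}>\sqrt m\,z\ge mz.
\end{equation}
Hence $(x-u)/\sigma>mzx$ for every $x>0$. The integrand in \eqref{eq:integral} is nonnegative, so we may discard the interval $[u,0]$. Using \eqref{eq:bernoulli} again, now with $y=e^{-zx}$, we obtain
\[
\delta>q\int_0^\infty\left(1-e^{-mzx}\right)\phi(x)\,dx
\ge qm\int_0^\infty\left(1-e^{-zx}\right)\phi(x)\,dx
=\kappa\min(\epsilon,q).\qedhere
\]
\end{proof}

The conjecture is the contrapositive of Lemma~\ref{lem:main} with $\kappa$ weakened to $1/4$. A table of the normal distribution gives $\kappa\approx0.261$. We finish by confirming the required bound without a table.

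\begin{lemma}
$\kappa>1/4$.
\end{lemma}

\begin{proof}
By \eqref{eq:kappa}, the claim is that $\int_0^z\phi(x)\,dx>3/8$. Substitute $x=zt$, and use $0.693<\log2<0.7$, $\pi<3.15$ and the Taylor bound $e^{-y}\ge1-y+y^2/2-y^3/6$ at $y=0.7t^2$:
\[
\int_0^z\phi(x)\,dx=\sqrt{\frac{\log2}{\pi}}\int_0^1 2^{-t^2}dt
>\sqrt{0.22}\left(1-\frac{0.7}{3}+\frac{0.7^2}{10}-\frac{0.7^3}{42}\right)=0.8075\,\sqrt{0.22}.
\]
This exceeds $3/8$, since $0.8^2\cdot0.22=0.1408>0.140625=(3/8)^2$.
\end{proof}

\textbf{Remark.}

The same argument recovers the two refinements in \citet{kalinin}. First, Lemma~\ref{lem:main} proves the conjecture with $4$ replaced by $1/\kappa\approx3.8319$, and no smaller constant works. Indeed, take $0<\epsilon\le\log2$, $q=e^\epsilon-1$ and $\sigma=1/z$. Then $h/q=2$ and $u=0$, so $a=b$, and \eqref{eq:integral} gives $\delta=\kappa q$. For these parameters,
\[
\frac{\min(\epsilon,q)}{\delta}=\frac{\epsilon}{\kappa\,(e^\epsilon-1)}\longrightarrow\frac1\kappa\qquad\text{as }\epsilon\to0.
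\]

Second, the hypothesis $\epsilon\ge4\delta$ can be relaxed to $e^\epsilon-1\ge4\delta$. The choice $m:=\min\bigl((e^\epsilon-1)/q,1\bigr)$ still satisfies $h/q\ge1+m$. The proof of Lemma~\ref{lem:main}, read with non-strict inequalities, therefore shows that $a\ge b$ implies $\delta\ge\kappa\min(e^\epsilon-1,q)>\frac14\min(e^\epsilon-1,q)$.

\end{document}
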